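\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\newcommand{\KL}[2]{D_{KL}\!\left(#1\,\middle\|\,#2\right)}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\vv}[1]{\mathbf{#1}}

\title{The Price of a Tractable Density in Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical variational models give up a tractable density in the hope of a better posterior approximation, and pay for it with a looser bound. We ask what this trade gains over the class of \emph{all} families with a tractable density, whatever their architecture. The answer depends on whether the auxiliary inverse model can be sampled. If it can, as in Semi-Implicit and Importance Weighted Hierarchical Variational Inference, then a bound with gap $\Delta$ is matched by a family whose density is computable everywhere to small relative error, at $e^{\Delta}$ times a polynomial cost. We prove that the factor $e^\Delta$ is optimal for black-box constructions: with a smaller budget, every such family can miss almost all the entropy of the posterior. If the inverse model is only evaluated, the advantage survives even as $\Delta\to0$. Under a standard Diffie--Hellman assumption, we give a latent variable model in which a hierarchical bound is almost tight for every observation, while every polynomial-size family with a tractable density is almost singular to the posterior. In this model, every polynomial-size bound with a samplable inverse has a superlogarithmic gap.
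\end{abstract}

\section{Introduction}

Variational Inference replaces a posterior $p(z\mid x)$ by an approximation $q(z\mid x)$ chosen to maximize a lower bound on the evidence. The bound contains $\log q(z\mid x)$, so most variational families are designed to make this quantity easy to compute. Mixtures, autoregressive models and normalizing flows all accept this restriction.

Hierarchical models \cite{agakov,ranganath,yin} drop it. They generate $z$ from an auxiliary variable $\psi$ and control the unknown log density with an inverse model $\tau(\psi\mid x,z)$. Sobolev and Vetrov \cite{sobolev} unified these methods in one family of increasingly tight bounds. Their starting point is that the need for a tractable density is a main limit on variational families. This premise does not follow from the fact that a sampler can have an intractable density. Some \emph{other} distribution, with a tractable density, might approximate the posterior equally well. Moreover, the hierarchical model must certify its quality through $\tau$, and the certificate might lose all that the sampler gained.

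In this paper we compare the two approaches without restricting the architecture of either. We prove three results.
\begin{enumerate}
\item If $\tau$ can be sampled and the bound has gap $\Delta$, the hierarchy can be removed at cost $e^\Delta$, up to polynomial factors (Theorem~\ref{thm:remove}).
\item For black-box constructions the factor $e^{\Delta}$ is necessary (Theorem~\ref{thm:tight}). In that setting the bounds of \cite{sobolev} have an unconditional exponential advantage over all tractable densities.
\item If $\tau$ is only evaluated, there is a superpolynomial advantage at vanishing gap. It holds against arbitrary circuits, under a standard cryptographic assumption (Theorem~\ref{thm:sep}).
\end{enumerate}
The last result also separates hierarchical methods from each other. Importance weighting improves the bound for a given $\tau$, but it needs samples from $\tau$, and this requirement can cost far more than the weighting recovers.

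\section{Background}

We work at finite precision, so all variables range over finite sets, with $x\in\cX$ and $z\in\cZ$. The joint density $p(x,z)>0$ can be evaluated, and $p(x)=\sum_z p(x,z)$. Given distributions $q(z,\psi\mid x)$ and $\tau(\psi\mid x,z)$, put
\[
R=\frac{q(z,\psi\mid x)}{\tau(\psi\mid x,z)}\in[0,\infty],\qquad W=\frac{p(x,z)}{R}.
\]
Then $\E_qW\le p(x)$. The Hierarchical Variational Model (HVM) bound is $\E_q\log W\le\log p(x)$, and its \emph{gap} is
\begin{equation}\label{eq:gap}
\Delta(x)=\log p(x)-\E_q\log W\ \ge\ \KL{q(z\mid x)}{p(z\mid x)}.
\end{equation}
The Doubly Importance Weighted bound (DIWHVI) of \cite{sobolev} is
\begin{equation}\label{eq:diwhvi}
\log p(x)\ge\E\log\frac1M\sum_{m=1}^M\frac{p(x,z_m)}{\frac1{K+1}\sum_{k=0}^KR(z_m,\psi_{m,k})},
\end{equation}
where $(z_m,\psi_{m,0})\sim q$ and $\psi_{m,1:K}\sim\tau(\cdot\mid x,z_m)$ independently. The case $M=1$ is Importance Weighted Hierarchical Variational Inference (IWHVI), and $M=1$, $K=0$ is HVM.

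\subsection{Sampling and Evaluating the Inverse Model}

The HVM bound evaluates $\tau$ but never draws from it. Every bound with $K\ge1$ does both. The following definitions keep track of this difference.

A \emph{procedure} is a Boolean circuit that may also draw a uniform integer below a bound it has computed. Numbers are exact fractions. The \emph{cost} of a collection of procedures is their total size. This covers finite-precision neural networks with arbitrary trained weights.
\begin{itemize}
\item A \emph{$\kappa$-explicit family} is a procedure sampling $q(z\mid x)$, together with a deterministic \emph{evaluator} $\hat q$ such that $\kappa^{-1}q(z\mid x)\le\hat q(x,z)\le\kappa\, q(z\mid x)$ for all $x$ and $z$.
\item A \emph{hierarchical scheme} is a pair $(q,\tau)$ with a procedure sampling $q(z,\psi\mid x)$ and a procedure computing $R$ wherever it is not $0/0$.
\item A hierarchical scheme is \emph{reversible} if it also includes a procedure sampling $\tau(\psi\mid x,z)$.
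\end{itemize}
An exactly tractable density is the case $\kappa=1$. Our lower bounds allow large $\kappa$. Appendix~\ref{app:cases} places familiar methods in these classes.

\section{The Price of a Tractable Density}

We first show how to remove a reversible hierarchy.

\begin{theorem}[Removing a reversible hierarchy]\label{thm:remove}
Let $B\ge1$, $|\cX|,|\cZ|\le e^B$ and $e^{-B}\le p(x,z)\le1$. Suppose that a reversible scheme, the evaluation of $p(x,z)$ and uniform sampling from $\cZ$ have total cost $s$. For every $\Delta_0\ge0$ and $\varepsilon\in(0,1)$ there is a $(1+\varepsilon)$-explicit family $q'$ of cost
\[
e^{\Delta_0}\poly(s,B,\Delta_0,1/\varepsilon)
\]
such that $\KL{q'(z\mid x)}{p(z\mid x)}\le\Delta(x)+\varepsilon$ for every $x$ with $\Delta(x)\le\Delta_0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:remove}.\end{proof}

In particular, a reversible scheme with a logarithmic gap has at most a polynomial advantage over $(1+\varepsilon)$-explicit families. Estimating the original $q(z\mid x)$ by importance sampling would not prove this, because the gap controls $\tau$ only on average over $z$. The proof changes the distribution so that its density becomes a known factor times the bias of a coin.

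\subsection{The Exponential Factor Is Necessary}

To show that $e^{\Delta_0}$ cannot be improved, we fix $x$ and count calls to black-box \emph{modules} $w=(f,g,h)$. The module $f$ is the unnormalized posterior $p(x,\cdot)$. One can think of $g$ and $h$ as a pretrained generator and a pretrained inverse network. Every method has access to all three, and other computation is free.

Let $\cZ=\{0,1\}^d$. A \emph{black-box $\kappa$-explicit family with $T$ calls} consists of a sampler and an evaluator that share a random seed and make at most $T\geq1$ calls each. The sampler also has private coins, and $q^w$ denotes its law given the seed. We require that for every $w$, with probability at least $1-2^{-d}$ over the seed, the evaluator is within a factor $\kappa$ of $q^w$ at all $z$. Thus the density is correct by construction, as it is for a flow. Training is allowed within the budget, since both procedures can replay it from the seed. The construction of Theorem~\ref{thm:remove} is of this kind, with $T=e^{\Delta_0}\poly(B,1/\varepsilon)$ when the scheme makes $O(1)$ calls.

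\begin{theorem}[Optimality of $e^\Delta$]\label{thm:tight}
Let $2\le D\le N$ be integers, with $N$ a power of two, and let $2^d=N^6$. There is a distribution over modules, with $f:\{0,1\}^d\to[2^{-d},1]$, for which the following holds.
\begin{enumerate}
\item A reversible scheme that is valid for all modules and makes $O(1)$ calls has expected gap at most $\log D+3/D$.
\item Every black-box $N$-explicit family with $T$ calls satisfies
\[
\E\,\KL{q^w}{f/\textstyle\sum_zf(z)}\ \ge\ \Bigl(1-\frac{12T}{D}\Bigr)\log N-2\log D-2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:tight}.\end{proof}

The posterior here has $N$ equal modes, so a point mass has divergence about $\log N$. If $\log D=o(\log N)$ and $T=o(D)$, no explicit family does asymptotically better than a point mass. For example, take $\log D=\Theta(\sqrt d)$. The hierarchical bound then has gap $\Theta(\sqrt d)$ with constantly many calls, while explicit families have gap $\Omega(d)$ even with $2^{c\sqrt d}$ calls, for some $c>0$. By Theorem~\ref{thm:remove}, $D\poly(d)$ calls suffice to match the hierarchical gap. The threshold is therefore $e^\Delta$ up to polynomial factors.

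\subsection{Inverse Models That Cannot Be Sampled}

We now show that Theorem~\ref{thm:remove} fails without reversibility. There are no black boxes in this result, so a hardness assumption is unavoidable. Indeed, if $\mathrm{NP}\subseteq\mathrm{P/poly}$, approximate counting \cite{stockmeyer} makes every polynomial-size sampler driven by fair coins $2$-explicit.

Let $G_1,G_2,G_T$ be groups of prime order $\ell$, with a nondegenerate bilinear pairing $G_1\times G_2\to G_T$. Elements have unique encodings. Let $\lambda$ bound their length and the cost of the group operations, the membership tests and the pairing. Write $[a]_i$ for $a\in\mathbb Z_\ell$ times a fixed generator of $G_i$. We say that \emph{$(S,\delta)$-SXDH} holds if, for $i=1,2$, no procedure of size $S$ distinguishes
\[
([a]_i,[b]_i,[ab]_i)\quad\text{from}\quad([a]_i,[b]_i,[c]_i)
\]
with advantage above $\delta$, where $a,b,c$ are independent and uniform. The Symmetric External Diffie--Hellman assumption (see \cite{groth}), in its non-uniform form, says that for a suitable sequence of groups $\delta$ is negligible whenever $S=\poly(\lambda)$.

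\begin{theorem}[Separation at vanishing gap]\label{thm:sep}
For every $n\ge1$ there is a model $p(x,z)>0$ that can be evaluated and sampled at cost $\poly(n,\lambda)$ and has the following properties.
\begin{enumerate}
\item A hierarchical scheme of cost $\poly(n,\lambda)$ has $\Delta(x)\le1/n+2/\ell$ for every $x$. Its weight $W$ is constant under $q$, and all three densities $q(\psi\mid x)$, $q(z\mid\psi,x)$ and $\tau(\psi\mid x,z)$ can be evaluated exactly at the same cost.
\end{enumerate}
Suppose also that $((s+n+\lambda)^C,\delta)$-SXDH holds, where $C$ is an absolute constant and $\delta\ge1/\ell$.
\begin{enumerate}\setcounter{enumi}{1}
\item Every $\kappa$-explicit family of cost $s$, with integer $\kappa$, satisfies
\[
\E_{p(x)}\bigl\|q(\cdot\mid x)-p(\cdot\mid x)\bigr\|_{TV}\ge1-15n\kappa^2\delta,
\qquad
\E_{p(x)}\KL{q(z\mid x)}{p(z\mid x)}\ge\log\frac1{22n\kappa^2\delta}.
\]
\item Every reversible scheme of cost $s$ satisfies $\E_{p(x)}\Delta(x)\ge\log\frac1{22n\delta}$.
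\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sep}.\end{proof}

Take $n=\lambda$ and $\kappa=\poly(\lambda)$. Under SXDH the hierarchical gap is $O(1/\lambda)$, while every explicit or reversible competitor of polynomial cost has gap $\omega(\log\lambda)$. If $(2^{\lambda^c},2^{-\lambda^c})$-SXDH holds, the competitors' gap is $\Omega(\lambda^c)$ even at cost $2^{\Omega(\lambda^c)}$. The data in this comparison come from the model itself.

The mechanism is as follows. About a $1/(n+1)$ fraction of the posterior consists of points that no efficient sampler can reach, although they look like all the other points. The hierarchical model omits them and loses at most $\log(1+1/n)$ by doing so. An evaluator cannot tell the two kinds of point apart. If it reports a reasonable density on the reachable points, it does so on the unreachable ones too, and then its sampler must reach them.

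In this example $\psi\mapsto z$ is deterministic and injective, so the scheme can also be seen as a flow with no efficient inverse. Whoever holds $\psi$ can verify the value of $q(z\mid x)$, but nobody can compute it efficiently at an arbitrary given $z$. The joint sampling of $z$ and $\psi_0$, on which the upper bound of \cite{sobolev} rests, supplies exactly this $\psi$.

\section{Multisample Extensions}

The theorems refer to the single-sample gap \eqref{eq:gap}. They extend to multisample bounds through the resampling constructions of \cite{domke,sobolev}, which we restate in our terms.

\begin{proposition}\label{prop:multi}
For every reversible scheme, the right-hand side of \eqref{eq:diwhvi} is the HVM bound of another reversible scheme. The new scheme uses the old one and the model $O(M(K+1))$ times.
\end{proposition}
\begin{proof}See Appendix~\ref{app:multi}.\end{proof}

Hence Theorem~\ref{thm:remove} applies with $\Delta(x)$ equal to the gap of \eqref{eq:diwhvi}, at an extra cost polynomial in $M$ and $K$. Likewise, in the model of Theorem~\ref{thm:sep} and under SXDH, the bound \eqref{eq:diwhvi} has gap $\omega(\log\lambda)$ for all polynomial $M$ and $K$ and all reversible $(q,\tau)$ of polynomial cost. The HVM bound for the same model has gap $O(1/\lambda)$.

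This is consistent with the monotonicity in $K$ proved in \cite{sobolev}. For the good $\tau$, the bound with $K=1$ is at least as tight as the one with $K=0$, but its extra sample cannot be drawn efficiently.

\section{Related Work}

The closest negative results concern particular architectures. Cornish et al.\ \cite{cornish} show that flows must become ill-conditioned on certain targets and repair this with auxiliary variables, an approach carried over to inference in \cite{caterini}. Koehler et al.\ \cite{koehler} study the depth and conditioning that flows require. These results leave open whether a different tractable family would succeed.

A second line of work uses complexity theory. Kearns et al.\ \cite{kearns} distinguish generators from evaluators, and Lin et al.\ \cite{lin} separate autoregressive models from energy-based and latent variable models. Agrawal et al.\ \cite{agrawal} measure the hardness of inverting a generator by a divergence of the same form as the HVM gap. Our question has two further constraints: the target has a tractable unnormalized density, and the hierarchical model must come with a tight tractable bound. We know of no earlier separation from all tractable densities under these constraints.

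Reversible schemes correspond to inference algorithms equipped with meta-inference \cite{aide,ravi}. An exponential cost in a divergence is familiar for importance sampling \cite{chatterjee} and for importance weighted bounds \cite{brekelmans}. Those results analyze a given estimator, whereas Theorem~\ref{thm:tight} ranges over all distributions and all evaluators. Recent semi-implicit methods based on kernels or denoising \cite{yu,wang} train without such a bound, and our lower bounds do not constrain uncertified samplers.

The proofs borrow several tools. Theorem~\ref{thm:remove} uses clipped and truncated rejection sampling, as in \cite{grover,bauer}, and Adleman's method of fixing random coins \cite{adleman}. Setting aside frequently queried cells in Theorem~\ref{thm:tight} follows the oracle separations that began with \cite{impagliazzo}. The equations in Theorem~\ref{thm:sep} are Groth--Sahai proofs \cite{groth}. They are combined with a linear-subspace tag as in \cite{kiltz}, whose security is the double pairing argument of \cite{abe}. What we add is their arrangement into a posterior with a small unreachable part, and the reduction from density evaluation to reaching that part.

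\section{Conclusion}

We showed that a tractable density is a real restriction on Variational Inference, and we measured it. With a samplable inverse model, the worst-case black-box price of an explicit density is $e^\Delta$ up to polynomial factors. With an inverse model that is only evaluated, the price can be superpolynomial at vanishing gap, assuming SXDH. The results concern representation and do not address optimization, and the hard posteriors are constructed for the purpose. It remains open whether natural models benefit from inverse models that cannot be sampled, and whether one-way functions alone suffice for Theorem~\ref{thm:sep}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:remove}}\label{app:remove}

A \emph{trial} with threshold $c>0$ draws $(z,\psi)\sim q$ and accepts with probability $\min(1,W/c)$. Suppressing $x$, put
\[
\alpha(c)=\E_{q}\min(1,W/c),\qquad a_c(z)=\E_{\tau(\psi\mid x,z)}\min(1,c/W).
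\]
Each is the bias of a coin that we can flip. For $a_c(z)$ this uses reversibility. The probability that a trial accepts and returns $z$ is
\[
\sum_\psi\min\Bigl\{q(z,\psi\mid x),\ \frac{p(x,z)\tau(\psi\mid x,z)}c\Bigr\}=\frac{p(x,z)\,a_c(z)}c .
\]
An accepted draw therefore has law
\begin{equation}\label{eq:mu}
\mu_c(z)=\frac{p(x,z)\,a_c(z)}{c\,\alpha(c)}.
\end{equation}

\paragraph{Frozen estimates.}
Let $\eta\le1/16$, to be chosen at the end, and let $t=\eta e^{-\Delta_0}$. We may assume that $1/\eta$ and $e^{\Delta_0}$ are integers. Let $\mathcal C$ be the set of powers of two in $[e^{-B},e^B/\eta]$.

By Bernstein's inequality, the mean $\hat m$ of $L$ flips of a coin with bias $m$ satisfies $|\hat m-m|\le\eta\max(m,t)$, except with probability $2e^{-L\eta^2t/3}$. When it does,
\begin{equation}\label{eq:est}
\hat m\ge t\ \Longrightarrow\ m\ge t/2\ \text{ and }\ |\hat m-m|\le2\eta m,
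\qquad\quad
\hat m<t\ \Longrightarrow\ m<2t .
\end{equation}
Take $L=O(t^{-1}\eta^{-2}(B+\log(1/\eta)))$ and use one random tape for all inputs. By a union bound, the resulting estimates $\hat\alpha(c)$ and $\hat a_c(z)$ satisfy \eqref{eq:est} for all $(x,z,c)\in\cX\times\cZ\times\mathcal C$, except with probability $e^{-B}/2$. Fix such a tape.\footnote{A draw below $m$ can be written as $\lfloor mU\rfloor$ with $U$ uniform on $[0,1)$. If all bounds are at most $2^r$, rounding $U$ down to the nearest fraction with denominator at most $2^r$ changes no draw. So the tape needs only $O(r)$ bits per draw.}

\paragraph{The family.}
Let $c$ be the largest element of $\mathcal C$ with $\hat\alpha(c)\ge t$. If there is none, let $q'(\cdot\mid x)$ be uniform and report its exact density. Otherwise put $G=\{z:\hat a_c(z)\ge t\}$ and sample as follows.
\begin{enumerate}
\item With probability $\eta$, go to step 3.
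\item Run $L'=\lceil(2/t)\log(1/\eta)\rceil$ trials. If some trial accepts and the first accepted $z$ lies in $G$, output it.
\item Output a uniform element of $\cZ$.
\end{enumerate}
Let $\nu\ge\eta$ be the probability of reaching step 3, and let $\rho=(1-\alpha(c))^{L'}$. By \eqref{eq:est}, $\rho\le\eta$. The output has density
\[
q'(z\mid x)=(1-\eta)(1-\rho)\,\mu_c(z)\one_G(z)+\nu/|\cZ| .
\]
A second frozen tape with $O(B/\eta^3)$ runs of this sampler gives an estimate with $|\hat\nu-\nu|\le\eta\nu$ for all $x$, except with probability $e^{-B}/2$. Define
\[
\hat q(x,z)=\frac{p(x,z)\,\hat a_c(z)}{c\,\hat\alpha(c)}\one_G(z)+\frac{\hat\nu}{|\cZ|}.
\]
By \eqref{eq:mu} and \eqref{eq:est}, each term is within a factor $1+O(\eta)$ of the corresponding term of $q'$. This holds for all $x$ and $z$, whatever the gap.

\paragraph{Quality.}
Suppose $\Delta(x)\le\Delta_0$. Since $e^{-B}\le p(x)\le e^B$, some $c_0\in\mathcal C$ lies in $[p(x)/(8\eta),\,p(x)/(4\eta)]$. Lemma~\ref{lem:accept} below gives $\alpha(c_0)\ge4\eta e^{-\Delta_0-8\eta}\ge2t$. Hence $\hat\alpha(c_0)\ge t$ and $c\ge c_0$. The same lemma at $c$, together with \eqref{eq:mu}, gives
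\[
\mu_c(z)\le e^{\Delta(x)+8\eta}\,a_c(z)\,p(z\mid x).
\]
Outside $G$ we have $a_c<2t$. So $\mu_c(G)\ge1-4\eta$ and $\nu\le\eta+\rho+4\eta\le6\eta$.

The distribution $q'$ is a mixture of $\mu_c(\cdot\mid G)$, with weight $1-\nu$, and the uniform distribution. Their density ratios to the posterior are at most $e^{\Delta(x)+8\eta}/(1-4\eta)$ and $e^B$ respectively. By convexity,
\[
\KL{q'(z\mid x)}{p(z\mid x)}\le\Delta(x)+8\eta-\log(1-4\eta)+6\eta B .
\]
Choose $\eta$ to be a sufficiently small constant multiple of $\varepsilon/B$.

\paragraph{Cost.}
The sampler uses the scheme $O(|\mathcal C|L+L')$ times, and the evaluator uses it $O(B/\eta^3)$ times as often. Both counts are $e^{\Delta_0}\poly(B,1/\varepsilon)$, and each use needs only polynomially much arithmetic. In the black-box setting the two tapes form the seed, which fails with probability at most $e^{-B}\le2^{-d}$. \qed

\begin{lemma}\label{lem:accept}
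For every $c>0$ we have $c\,\alpha(c)\ge p(x)\exp(-\Delta(x)-p(x)/c)$.
\end{lemma}
\begin{proof}
We have $\log\min(c,W)=\log W-\log_+(W/c)\ge\log W-W/c$. By Jensen's inequality and $\E_qW\le p(x)$,
\[
\log\bigl(c\,\alpha(c)\bigr)=\log\E_q\min(c,W)\ge\log p(x)-\Delta(x)-p(x)/c .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Write $[m]=\{1,\dots,m\}$ in this subsection. The module $g$ maps \emph{cells} $\xi\in[ND]$ to $\cZ\times[D^2]$. The module $h$ maps $\cZ\times[D^2]$ to sets of cells.

To generate the modules, draw points $z_1,\dots,z_N\in\cZ$. For each cell draw a label $u_\xi\in[N]$ and a key $\omega_\xi\in[D^2]$. All draws are independent and uniform. Let $f=1$ on $P=\{z_1,\dots,z_N\}$ and $f=2^{-d}$ elsewhere, and let
\[
g(\xi)=(z_{u_\xi},\omega_\xi),\qquad h(z,\omega)=\{\xi:(z_{u_\xi},\omega_\xi)=(z,\omega)\}.
\]

\paragraph{Part 1.}
Take $\psi=(\xi,\omega)$. Under $q$, the cell $\xi$ is uniform and $(z,\omega)=g(\xi)$. Under $\tau$, the key $\omega$ is uniform and $\xi$ is uniform in $h(z,\omega)$, or a dummy symbol if that set is empty. For arbitrary modules, each of these distributions can be sampled and evaluated with one call.

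For our modules, $W=N/(D\,|h(z,\omega)|)$ under $q$. A second cell has the same image as $\xi$ with probability at most $D^{-2}(1/N+2^{-d})$. Hence $\E\log|h|\le\E|h|-1\le2/D$. Since $\sum_zf(z)\le N+1$, the expected gap is at most $\log D+3/D$.

\paragraph{Part 2.}
We may assume $T\le D$, since otherwise the bound is negative. Say that a call \emph{opens} the cell $\xi$ if it is $g(\xi)$ or $h(z_{u_\xi},\omega_\xi)$. To \emph{delete} a cell means to set $g(\xi)$ to a fixed default and remove $\xi$ from the values of $h$. Deletion changes only the answers to calls that open the cell. Call a label $u$ \emph{recognized} if the evaluator, on input $z_u$, opens a cell with label $u$.

We will define a random set $U\subseteq P$ such that
\begin{equation}\label{eq:collapse}
\E|U|\le2D^2,\qquad\E\, q^w(P\setminus U)\le12T/D .
\end{equation}

\emph{Step 1: unrecognized points carry little mass.}
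Fix $u$. Let $w'$ result from deleting all cells with label $u$. Let $w''$ be the same, except that $f$ is built from the other $N-1$ points only. Then $w''$ is independent of $z_u$ and differs from $w'$ at most at $f(z_u)$. The sampler can output $z_u$ on $w'$ only if its run on $w''$ calls $f(z_u)$ or outputs $z_u$. Hence $\E\, q^{w'}(z_u)\le(T+1)2^{-d}$.

If $u$ is not recognized, the evaluator returns the same value at $z_u$ on $w$ and on $w'$. Unless the seed fails for one of them, this gives $q^w(z_u)\le N^2q^{w'}(z_u)$. Summing over $u$, the expected mass of points with unrecognized labels is at most
\[
N\bigl(N^2(T+1)+2\bigr)2^{-d}\le1/N .
\]

The points fail to be distinct with probability at most $1/N$, and in that case we set $U=\emptyset$. In Steps 2 and 3, condition on the seed and on distinct points.

\emph{Step 2: three ways to output a recognized point.}
Run the sampler, and then run the evaluator on its output. Suppose the output is $z_u$ and the evaluator opens a cell $\xi$ with label $u$. The first call in the combined run that opens $\xi$ is (a) a call to $h$, (b) a call to $g$ by the evaluator, or (c) a call to $g$ by the sampler.

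Given the history, the pairs $(u_\xi,\omega_\xi)$ of unopened cells are independent and uniform among the pairs not yet submitted to $h$. There are at least $ND^2-2T\ge ND^2/2$ such pairs. So a call to $h$ opens a new cell with probability at most $2/D$, and a call to $g$ opens a new cell with a prescribed label with probability at most $2/N$. Cases (a) and (b) therefore have total probability at most $4T/D+2T/N$.

\emph{Step 3: case (c).}
Fix $\xi$ and let $v$ be the modules with $\xi$ deleted, so that $v$ is independent of $(u_\xi,\omega_\xi)$. Let $s_\xi(v)$ be the probability that the sampler calls $g(\xi)$ on $v$. Let $e_\xi(v)$ be the fraction of labels $u$ for which the evaluator, on $v$ and input $z_u$, calls $g(\xi)$.

A given run on $v$ calls $h(z_{u_\xi},\omega_\xi)$ with probability at most $T/(ND^2)\le1/2$ over $(u_\xi,\omega_\xi)$. If it does not make this call and it calls $g(\xi)$, then the corresponding run on $w$ also calls $g(\xi)$. A run on $w$ makes at most $T$ calls. Applying this to the sampler, and to the evaluator at an independent uniform label, we get
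\begin{equation}\label{eq:sums}
\sum_\xi\E s_\xi\le2T,\qquad\sum_\xi\E e_\xi\le2T .
\end{equation}
Call $\xi$ \emph{heavy} if $e_\xi>T/D^2$, and let $U=\{z_{u_\xi}:\xi\text{ heavy}\}$. By \eqref{eq:sums}, $\E|U|\le2D^2$.

If case (c) occurs for $\xi$, then two things happen on $v$. First, the sampler calls $g(\xi)$. Second, the evaluator on input $z_{u_\xi}$ calls $g(\xi)$ or $h(z_{u_\xi},\omega_\xi)$. Given $v$, the first event depends only on the sampler's coins, and the second only on $(u_\xi,\omega_\xi)$. Their joint probability is thus at most $s_\xi\,(e_\xi+T/D^2)$. By \eqref{eq:sums}, case (c) occurs for a cell that is not heavy with probability at most $4T^2/D^2$. For a heavy cell, the output lies in $U$.

Adding the contributions gives $2/N+4T/D+2T/N+4T^2/D^2\le12T/D$, which proves \eqref{eq:collapse}.

\emph{Step 4: the divergence.}
The sum of $f$ is at most $N$ over $P\setminus U$ and at most $|U|+1$ over its complement. The log-sum inequality on these two sets gives
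\[
\sum_zq^w(z)\log\frac{f(z)}{q^w(z)}\le\log2+\log(|U|+1)+q^w(P\setminus U)\log N .
\]
By \eqref{eq:collapse} and Jensen's inequality, the expectation of the right-hand side is at most $\log(4.5D^2)+(12T/D)\log N$. The points are distinct with probability at least $1-N^{-4}$, and always $\sum_zf(z)\ge1$. Hence $\E\log\sum_zf(z)\ge\log N-0.1$. Subtracting proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\paragraph{The model.}
Bold letters denote column vectors in $\mathbb Z_\ell^2$, and $[\cdot]_i$ acts entrywise. For $\alpha,\beta\in\mathbb Z_\ell$ put $\vv u=(1,\alpha)$, $\vv v=(1,\beta)$ and $\vv e=(0,1)$. The observations are the $\ell^4$ tuples
\[
x=\bigl([\alpha]_1,\ [\beta]_2,\ [\vv k]_2,\ [\vv k\cdot\vv u]_1\bigr).
\]
The latent space $\cZ$ consists of all tuples
\[
z=\Bigl(\bigl([\vv c_i]_1,[\vv d_i]_2\bigr)_{1\le i\le n},\ \bigl([\vv r_{ij}]_1,[\vv s_{ij}]_2\bigr)_{1\le i\le j\le n},\ [y]_1\Bigr).
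\]
Let $V=V(x)$ be the set of $z$ such that
\begin{equation}\label{eq:valid}
\vv c_i\vv d_j^\top=\vv u\,\vv s_{ij}^\top+\vv r_{ij}\vv v^\top\quad(i\le j),\qquad y=\vv k\cdot\vv c_1 .
\end{equation}
Every term is a product of a value encoded in $G_1$ and a value encoded in $G_2$. So the pairing decides membership in $V$, and likewise in $\cX$. Define
\[
p(x)=\ell^{-4},\qquad p(z\mid x)=\Bigl(1-\frac1\ell\Bigr)\frac{\one_V(z)}{|V|}+\frac1{\ell\,|\cZ|}.
\]

To count $V$, write $\vv c_i=\rho_i\vv u+a_i\vv e$ and $\vv d_j=\sigma_j\vv v+b_j\vv e$. Compare coefficients in the basis $\vv u\vv v^\top,\vv u\vv e^\top,\vv e\vv v^\top,\vv e\vv e^\top$. Equation $(i,j)$ is solvable exactly when $a_ib_j=0$, and it then has the $\ell$ solutions
\begin{equation}\label{eq:param}
\vv s_{ij}=t_{ij}\vv v+\rho_ib_j\vv e,\qquad\vv r_{ij}=(\rho_i\sigma_j-t_{ij})\vv u+a_i\sigma_j\vv e,\qquad t_{ij}\in\mathbb Z_\ell .
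\end{equation}
By considering the first nonzero $a_i$, we see that $V=V_0\cup\dots\cup V_n$, where
\[
V_m=\{z\in V:\ a_i=0\text{ for }i\le m,\ \ b_j=0\text{ for }j>m\}.
\]
Let $F=\{z\in V:a_1\ne0\}\subseteq V_0$. This will be the unreachable part.

There are $\ell^n$ admissible pairs $(a,b)$ with $a=0$, and $(\ell-1)\ell^{n-1}$ for each position of the first nonzero $a_i$. With $A=\ell^{3n-1+n(n+1)/2}$, it follows that
\begin{equation}\label{eq:count}
|V|=A\bigl(\ell+n(\ell-1)\bigr),\qquad|V_m|=A\ell,\qquad|F|=A(\ell-1).
\end{equation}
These numbers do not depend on $x$, so $p(x,z)$ can be evaluated. To sample it, draw $\alpha,\beta,\vv k$, and then use these counts and \eqref{eq:param}.

\paragraph{Part 1.}
Let $\psi$ list the coordinates of all $\vv c_i,\vv r_{ij}$ in the basis $(\vv u,\vv e)$, and of all $\vv d_j,\vv s_{ij}$ in the basis $(\vv v,\vv e)$. Let $\Phi_x(\psi)$ be the corresponding tuple of group elements, that is, $z$ without its last entry. The map $\Phi_x$ is a bijection onto the set of all such tuples, and it is computable from $[\alpha]_1$ and $[\beta]_2$. Therefore
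\[
\tau(\psi\mid x,z)=\one\bigl[\Phi_x(\psi)\text{ equals }z\text{ without its last entry}\bigr]
\]
is a normalized density that can be evaluated for every $x$ and $z$.

Let $q(\psi\mid x)$ be uniform on the coordinate vectors that satisfy \eqref{eq:param}, $a_ib_j=0$ for $i\le j$, and $a_1=0$. This set does not depend on $x$, and it is easy to recognize and to sample. Given $\psi$, set $z=(\Phi_x(\psi),\ \rho_1[\vv k\cdot\vv u]_1)$. Since $\vv c_1=\rho_1\vv u$, this maps the support of $q(\psi\mid x)$ bijectively onto $V\setminus F$. So $W$ is constant, and by \eqref{eq:count}
\[
\frac W{p(x)}=p(z\mid x)\,|V\setminus F|\ge\Bigl(1-\frac1\ell\Bigr)\frac n{n+1}.
\]
This gives $\Delta(x)\le1/n+2/\ell$.

\paragraph{Parts 2 and 3.}
We turn the competitor into a randomized test with acceptance probability $\phi(x,z)$. For an explicit family, where we may assume $\kappa\le\ell$, and for a reversible scheme, take respectively
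\[
\phi(x,z)=\min\Bigl\{1,\frac{\hat q(x,z)}{\kappa\,p(z\mid x)}\Bigr\},
\qquad
\phi(x,z)=\E_{\tau(\psi\mid x,z)}\min\Bigl\{1,\frac R{p(z\mid x)}\Bigr\}.
\]
Both tests have size $\poly(s,n,\lambda)$. We choose $C$ large enough to cover them and the reductions in the two lemmas below.

In the first case let $\overline W=p(z\mid x)/q(z\mid x)$. In the second case let $\overline W=W/p(x)$ and $\kappa=1$, and note that $p(z\mid x)\phi=\sum_\psi\min\{p(z\mid x)\tau,\,q\}$. In both cases
\begin{equation}\label{eq:test}
p(z\mid x)\,\phi(x,z)\le q(z\mid x),\qquad
\E_{p(x)}\E_q\min(1,\overline W)\le\kappa^2\E_{p(x,z)}\phi .
\end{equation}

Let $\mathbb E_V$ and $\mathbb E_m$ denote expectation with $x$ uniform and $z$ uniform on $V$ and on $V_m$ respectively. The first inequality in \eqref{eq:test} and Lemma~\ref{lem:forge} give
\[
(1-1/\ell)\,\mathbb E_V[\phi\one_F]\le\E_{p(x)}q(F\mid x)\le2\delta .
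\]
By \eqref{eq:count} we have $(n+1)/2\le|V|/|V_m|\le n+1$ and $|V_0\setminus F|/|V_0|=1/\ell$. With Lemma~\ref{lem:hide}, this yields
\[
\mathbb E_V\phi\le2\max_m\mathbb E_m\phi\le2\,\mathbb E_0\phi+4n\delta\le2(n+1)\,\mathbb E_V[\phi\one_F]+\frac2\ell+4n\delta .
\]
Since $1/\ell\le\delta$, the last two displays imply
\[
\E_{p(x,z)}\phi\le\frac1\ell+\Bigl(1-\frac1\ell\Bigr)\mathbb E_V\phi\le(8n+7)\delta\le15n\delta .
\]
By \eqref{eq:test}, $\E\min(1,\overline W)\le15n\kappa^2\delta$. For an explicit family the left-hand side is one minus the mean total variation distance.

Finally, $\log\overline W\le\log\min(1,\overline W)+\overline W/e$ and $\E\overline W\le1$. By Jensen's inequality,
\[
\E\log\overline W\le\log(15n\kappa^2\delta)+1/e\le\log(22n\kappa^2\delta).
\]
The left-hand side is minus the mean divergence in Part 2 and minus the mean gap in Part 3. \qed

\begin{lemma}[The set $F$ is unreachable, following \cite{abe,kiltz}]\label{lem:forge}
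Given a uniform $x$, a sampler of cost $s$ outputs an element of $F$ with probability $\gamma\le2\delta$.
\end{lemma}
\begin{proof}
Take a challenge $([k_2]_2,[\theta]_2,[\mu]_2)$, where $\mu$ is either $k_2\theta$ or uniform. Draw $\alpha,\beta,\zeta$ uniformly, and set $[k_1]_2=[\zeta]_2-\alpha[k_2]_2$. Then $\vv k\cdot\vv u=\zeta$, so we can form $x$, and it is uniform. Run the sampler on $x$.

If the output lies in $V$, then $\vv c_1=(\rho_1,\rho_1\alpha+a_1)$ and $y=\rho_1\zeta+a_1k_2$. Knowing $\alpha$ and $\zeta$, we compute $[a_1]_1$ and $[a_1k_2]_1$. Accept if the output lies in $V$, $a_1\ne0$, and the pairing confirms that $(a_1k_2)\theta=a_1\mu$. The acceptance probability is $\gamma$ when $\mu=k_2\theta$ and $\gamma/\ell$ when $\mu$ is uniform. Hence $\gamma(1-1/\ell)\le\delta$.
\end{proof}

\begin{lemma}[The components look alike, following \cite{groth}]\label{lem:hide}
The tests above satisfy $|\mathbb E_m\phi-\mathbb E_{m-1}\phi|\le2\delta$ for $1\le m\le n$.
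\end{lemma}
\begin{proof}
For uniform $t\in\mathbb Z_\ell$, a uniform solution of equation $(i,j)$ in \eqref{eq:valid} is
\begin{equation}\label{eq:wi}
(\vv s_{ij},\vv r_{ij})=
\begin{cases}
(\rho_i\vv d_j+t\vv v,\ -t\vv u)&\text{if }a_i=0,\\
(t\vv v,\ \sigma_j\vv c_i-t\vv u)&\text{if }b_j=0.
\end{cases}
\end{equation}
Apart from encodings and $t$, the first formula needs only the scalar $\rho_i$, and the second only $\sigma_j$. We compare both $V_{m-1}$ and $V_m$ with the uniform distribution on $V_{m-1}\cap V_m$.

Given a challenge $([\alpha]_1,[\theta]_1,[\mu]_1)$, draw $\beta$ and $\vv k$ and form $x$. Set $\vv c_m=(\theta,\mu)$, so that $a_m=\mu-\alpha\theta$. Draw the coordinates of the other $\vv c_i$ and of all $\vv d_j$ as in $V_{m-1}$. Every pair $i\le j$ has $i<m$ or $j\ge m$, so one line of \eqref{eq:wi} applies with a known scalar. Compute $[y]_1$ from $\vv k$ and $[\vv c_1]_1$. The resulting $z$ is uniform on $V_{m-1}$ if $\mu$ is uniform, and uniform on $V_{m-1}\cap V_m$ if $\mu=\alpha\theta$. The two means of $\phi$ therefore differ by at most $\delta$.

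Given a challenge $([\beta]_2,[\theta]_2,[\mu]_2)$, draw $\alpha$ and $\vv k$, set $\vv d_m=(\theta,\mu)$, and draw the remaining $\vv c_i$ and $\vv d_j$ as in $V_m$. Every pair $i\le j$ has $i\le m$ or $j>m$, so \eqref{eq:wi} applies again. Now $z$ is uniform on $V_m$ or on $V_{m-1}\cap V_m$, and the two means again differ by at most $\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:multi}}\label{app:multi}

\emph{Inner samples.} Take the auxiliary variable $\psi_{0:K}$, with forward density $q(z,\psi_0\mid x)\prod_{k\ge1}\tau(\psi_k\mid x,z)$. Write $R_k=R(z,\psi_k)$ and let $R_{\rm av}$ be their mean. The new inverse model draws $K+1$ samples from $\tau$, selects one with probability proportional to $R_k$, and swaps it to the front. If all $R_k$ vanish, it leaves the order unchanged. When $0<R_{\rm av}<\infty$, its density is
\[
\frac{R_0}{R_{\rm av}}\prod_{k=0}^K\tau(\psi_k\mid x,z),
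\]
so the new ratio is $R_{\rm av}$. This remains true when $R_{\rm av}$ is $0$ or $\infty$, because the forward or the inverse density, respectively, is then zero.

\emph{Outer samples.} Given any reversible scheme, draw $M$ independent pairs $(z_m,\psi_m)$, with weights $W_m$ and mean weight $W_{\rm av}$. Select $j$ with probability proportional to $W_j$, or uniformly if all weights vanish. Output $z_j$ and regard everything else as auxiliary. The new inverse model draws $j$ uniformly, draws $\psi_j$ from $\tau$, and draws the other pairs from $q$. The new ratio is $R_jW_j/W_{\rm av}=p(x,z_j)/W_{\rm av}$, and the boundary cases are handled as before. So the new weight is $W_{\rm av}$. Applying the two steps in turn gives \eqref{eq:diwhvi}. \qed

\section{Special Cases}\label{app:cases}

\begin{itemize}
\item Mean-field families, mixtures with polynomially many components, autoregressive models and discrete flows with efficient inverses are $1$-explicit.
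\item Suppose a randomized evaluator is within a factor $\kappa$ with probability $2/3$ at each input. Taking medians and fixing the coins makes the family $\kappa$-explicit at polynomial cost.
\item Semi-Implicit Variational Inference \cite{yin} takes $\tau(\psi\mid x,z)=q(\psi\mid x)$ and $R=q(z\mid\psi,x)$. It is reversible even when the mixing density is unknown.
\item A multi-step sampler with tractable, samplable forward and backward kernels is reversible, with $\psi$ the trajectory. This includes the usual path-space bounds for diffusion samplers.
\item An injective generator with a tractable base density is a hierarchical scheme whose $\tau$ is a point mass at the preimage. It is reversible when the generator can be inverted efficiently.
\end{itemize}

\end{document}
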